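# Soft Value Clipping: The Shape of the Clip Sets the Minimax Regret in Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu & Xu (2026) showed that, given a fail state, clipping the next-state value in a Bellman backup solves a regularized robust MDP. At a fixed threshold, the leading terms of their regret bounds grow as $H^{3/2}$ in the horizon $H$. We ask how far such bounds can be lowered when the clip may be any nonzero, concave, nondecreasing, 1-Lipschitz function $g$ with $g(0)=0$, and regret is measured in the objective that $g$ defines. We consider time-inhomogeneous tabular MDPs with known rewards in $[0,1]$, $S\ge3$ states and $A\ge2$ actions. For every such $g$, every $H\ge2$ and every number of episodes $K$, we prove a lower bound that a model-based algorithm matches up to a factor $O(\log^3 2K)$. The rate is an explicit function of the iterates of $g$. Up to logarithms it is $\min\{K,(SA)^{1/3}K^{2/3},H^{1/4}\sqrt{SAK}\}$ for $g=\tanh$. For $g(v)=1-e^{-v}$, which has the same ceiling, it is $\min\{K,\sqrt{SAK}\}$ at every horizon. Bounded clips realize every horizon exponent in $[0,1/2]$.

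## 1. Introduction

Value-based reinforcement learning (RL) builds its targets from a reward and an estimate $V(s')$ of the next-state value. Liu & Xu (2026) studied the target $r+\min\{V(s'),\lambda\}$. They identified it as an unbiased sample of the Bellman operator of a total variation (TV) regularized robust MDP with a fail state. Their sharpest regret bound has leading term $\tilde O(\sqrt{\min\{1+\lambda,H\}H^3SAK})$. In their analysis, clipping helps because it shrinks the range of the value function.

This paper determines how much clipping can help. We consider the backup

$$(\hat{\mathcal T}^gQ)(s,a)=r+g\big(\max_{a'}Q(s',a')\big),\tag{1.1}$$

where $g$ is a hard or soft clip. Each $g$ defines its own robust objective and keeps the unbiased one-sample target. The range turns out not to determine the regret. The three clips below all have ceiling 1 and slope 1 at the origin.

| Clip $g(v)$ | Minimax regret, up to a factor $O(\log^3 2K)$ |
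|---|---|
| $\min\{v,1\}$ | $\min\{K,\ H^{1/2}\sqrt{SAK}\}$ |
| $\tanh v$ | $\min\{K,\ (SA)^{1/3}K^{2/3},\ H^{1/4}\sqrt{SAK}\}$ |
| $1-e^{-v}$ | $\min\{K,\ \sqrt{SAK}\}$ |

The differences come from problems in which success is rare. When values stay near a small level $v$, an error is multiplied by about $g'(v)$ at each backup. Under $\tanh$, the level $v=H^{-1/2}$ has $g'(v)\approx1-1/H$, so all $H$ steps still matter. The variance of the return is then of order $v$, which suggests regret $\sqrt{vHSAK}=H^{1/4}\sqrt{SAK}$.

Our contributions concern time-inhomogeneous tabular MDPs with known rewards, $S\ge3$, $A\ge2$ and $H\ge2$.

- We prove a regret lower bound for every clip and every $K$, in terms of the iterates of the clip (Theorem 4.2).
- We match it up to $O(\log^32K)$ with a model-based algorithm (Theorem 4.1). There is no burn-in term. The main new tool is a total variance law whose tails decay like the iterates of $g$ (Lemma B.4).
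- For $K\ge SAH^2$, we show that the effective horizon is the average of $1/(1-g'(v)+1/H)$ over the range of clipped values (Theorem 4.3).
- For a fixed bounded clip with $v-g(v)\asymp v^{1+\alpha}$ near zero, we find a transition at $\alpha=1$ between horizon-free and polynomial dependence on $H$ (Corollary 4.4). We also characterize the bounded clips that allow sublinear regret uniformly in $H$ (Corollary 4.5).

**Notations:** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\Delta(\mathcal S)$ for the distributions on $\mathcal S$. For a distribution $P$, $PF$ is the mean of $F$. The symbol $g'$ denotes the right derivative, and $\asymp$ denotes equality up to constant factors. The constants $c,C>0$ are absolute unless subscripted.

## 2. Related Work

**Regularized robust MDPs.** Transition penalties were studied by Yang et al. (2023). The clipped dual of the TV penalty is due to Tang et al. (2025) and was refined by Liu & Xu (2026), whose lower bounds concern instances without a fail state. He et al. (2025) give online upper and lower bounds for TV, KL and $\chi^2$ penalties that match in $K$ and in a visitation ratio. Lu et al. (2024) treat TV uncertainty sets under a vanishing minimal value. These works do not consider general clips.

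**Non-linear discounting.** Van Hasselt et al. (2019) proposed backups of the form (1.1) and conjectured that non-linear Bellman equations can allow more efficient learning. Bäuerle et al. (2021) developed infinite-horizon dynamic programming for the same recursion. They control truncation error by iterating a modulus of the discount function, and Lemma 3.3(b) is a version of their estimate. Neither work gives regret bounds, and we know of no earlier minimax rates for a general $g$.

**Minimax regret in tabular MDPs.** Without clipping, the minimax regret is $\min\{HK,\sqrt{H^3SAK}\}$ up to logarithms (Azar et al., 2017; Domingues et al., 2021; Zhang et al., 2024). Our algorithm adapts MVP (Zhang et al., 2021). Lemma B.1(b) adapts the union bound over sample-count profiles of Zhang et al. (2024). Our hard instances use waiting states, as in Domingues et al. (2021), and the averaging argument of Auer et al. (2002). Nearly horizon-free bounds such as that of Zhang et al. (2021) assume time-homogeneous transitions. Ours allow a different kernel at each step.

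## 3. Preliminary

**Definition 3.1.** A *clip* is a concave, nondecreasing, 1-Lipschitz function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ that is not identically zero.

An instance has $S$ states, $A$ actions, horizon $H\ge2$, kernels $P_h(\cdot|s,a)$, rewards $r_h(s,a)\in[0,1]$ and an initial distribution. The values of a Markov policy $\pi$ are defined by $V^\pi_{H+1}=0$ and

$$Q_h^\pi(s,a)=r_h(s,a)+\mathbb E_{s'\sim P_h(\cdot|s,a)}\big[g(V^\pi_{h+1}(s'))\big],\qquad V_h^\pi(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}\big[Q_h^\pi(s,a)\big].\tag{3.1}$$

Since $g$ is nondecreasing, the optimal values satisfy the same recursion with $V_h^\star=\max_aQ_h^\star(\cdot,a)$. A *fail state* $s_f$ is an absorbing state with zero reward.

The learner knows $g$, $r$ and $K$, but not $P$. In episode $k$ it chooses a Markov policy $\pi^k$, receives $s_1^k$ from the initial distribution, and observes a trajectory generated by $P$. Define

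$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big)(s_1^k),\qquad \mathcal R_g=\inf_{\mathcal{ALG}}\sup_{\mathcal M}\mathbb E[\mathrm{Regret}(K)].$$

The supremum is over instances of the given sizes that have a fail state. Our upper bound does not need the fail state.

### 3.1. What Does a Soft Clip Optimize?

Let $f(u)=\sup_{v\ge0}\{g(v)-uv\}$. This function is convex and nonnegative, and it vanishes for $u\ge1$. Define the penalty

$$\mathrm{Pen}_g(\mu\|\mu^0)=\sum_{s:\,\mu^0(s)>0}\mu^0(s)\,f\big(\mu(s)/\mu^0(s)\big).$$

The following form of standard divergence duality (Ben-Tal & Teboulle, 2007) is proved in Appendix A.1.

**Proposition 3.2.** *If $V\ge0$ and $V(s_f)=0$, then*

$$\min_{\mu\in\Delta(\mathcal S)}\big\{\mathbb E_\mu V+\mathrm{Pen}_g(\mu\|\mu^0)\big\}=\mathbb E_{\mu^0}[g(V)].$$

*One minimizer puts mass $g'(V(s))\mu^0(s)$ on each $s\ne s_f$ and the rest on $s_f$.*

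With a fail state, (3.1) is therefore a regularized robust Bellman equation. The hard clip gives $f(u)=\lambda(1-u)_+$, which is the unrestricted TV penalty of Liu & Xu (2026). The clip $1-e^{-v}$ gives $f(u)=u\log u-u+1$ on $[0,1]$, a KL penalty on removed mass.

### 3.2. How Far Ahead Does a Soft Clip Look?

Our rates involve two sequences:

$$B_0=0,\quad B_{j+1}=g(1+B_j),\quad B:=B_{H-1};\qquad\qquad m_1=B,\quad m_{t+1}=g(m_t).$$

The sequence $m_t$ is positive and nonincreasing. The next lemma shows that $B$ bounds the clipped values, and that $m_t$ bounds the present worth of everything after step $t$.

**Lemma 3.3.** *For every instance and policy $\pi$:*

*(a) $0\le g(V^\pi_{h+1})\le B_{H-h}\le B$ for $h\in[H]$. Moreover, $B_{H-h}\ge B/2$ for $1\le h\le H/2$.*

*(b) For $t\in[H-1]$, setting all rewards after step $t$ to zero lowers $V_1^\pi(s)$ by an amount in $[0,m_t]$.*

**Example 3.4.** The hard clip has $m_t=B=\min\{\lambda,H-1\}$ for all $t$. For $\alpha>0$, the soft minimum $g_\alpha(v)=(v^{-\alpha}+\lambda^{-\alpha})^{-1/\alpha}$ is a clip that tends to the hard clip as $\alpha\to\infty$. Its iterates decay polynomially:

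$$m_t=\big(B^{-\alpha}+(t-1)\lambda^{-\alpha}\big)^{-1/\alpha}.$$

## 4. Algorithm Design and Main Results

We show that the minimax regret is governed by

$$\Phi:=\max_{t\in[H-1]}\ \min\Big\{m_tK,\ \sqrt{B\,m_t\,t\,SAK}\Big\}.\tag{4.1}$$

Algorithm 1 learns only the first $T$ transitions. The depth $T$ is where the cost of ignoring the future meets the cost of learning it.

---

**Algorithm 1** Soft-Clipped Value Iteration with UCB-Bernstein

**Require:** clip $g$, number of episodes $K$, confidence level $\delta$.

1. Set $\iota=\log(12K^2/\delta)$ and $T=\max\big(\{0\}\cup\{t\in[H-1]:BSAt\le m_tK\}\big)$.
2. In each episode, set $\bar Q_{T+1}=r_{T+1}$. For $h=T,\dots,1$, set $\bar U_{h+1}=g(\max_a\bar Q_{h+1}(\cdot,a))$ and update every $(s,a)$ as follows.
   - If $(h,s,a)$ is unvisited, set $\bar Q_h(s,a)=r_h(s,a)+B_{H-h}$.
   - Otherwise, let $n$ be the largest power of two not exceeding its visit count. Let $\hat P$ and $\hat\sigma$ denote the mean and standard deviation under the empirical distribution of its first $n$ successors. Set
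   $$\bar Q_h(s,a)=r_h(s,a)+\min\Big\{\hat P\bar U_{h+1}+\hat\sigma(\bar U_{h+1})\sqrt{2\iota/n}+5B\iota/n,\ B_{H-h}\Big\}.$$
3. Play a deterministic policy that is greedy for $\bar Q_h$ at steps $h\le T+1$ and arbitrary afterwards.

---

**Theorem 4.1.** *For every clip, every instance, every $K\ge1$ and $\delta\in(0,1)$, Algorithm 1 satisfies $\mathrm{Regret}(K)\le C\,\Phi\,\iota^3$ with probability at least $1-\delta$. Moreover, $\mathcal R_g\le C\,\Phi\log^3(2K)$.*

The proof is in Appendix B.1. The logarithmic factor does not involve $H$, so the horizon enters only through $\Phi$.

### 4.1. Matching Lower Bounds

**Theorem 4.2.** *For every clip and all $S\ge3$, $A\ge2$, $H\ge2$ and $K\ge1$, we have $\mathcal R_g\ge\Phi/2560$.*

For large $K$, the rate can be written with a single effective horizon,

$$H_g:=\frac1B\int_0^B\frac{dv}{1-g'(v)+1/H}.$$

For $g(v)=\gamma v$, this has the familiar order $\min\{H,1/(1-\gamma)\}$.

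**Theorem 4.3.** *For every clip and all $S\ge3$, $A\ge2$, $H\ge2$ and $K\ge SAH^2$,*

$$c\,B\sqrt{H_gSAK}\ \le\ \mathcal R_g\ \le\ C\,B\sqrt{H_gSAK}\,\log^3(2K).$$

Both lower bounds use one family of instances (Appendices B.2 and B.3). The agent waits for a rare transition to a rewarding state, and each waiting state hides a separate bandit problem at each step. Theorem 4.2 uses a single scale for the waiting value. Theorem 4.3 lets that value descend through many scales.

### 4.2. Rates for Concrete Clips

For the hard clip, Example 3.4 gives $\Phi\asymp\min\{\lambda,H\}\min\{K,\sqrt{HSAK}\}$. For $1\le\lambda\le H$ and $K\ge SAH$, the leading term of Liu & Xu (2026) exceeds this by a factor of order $H/\sqrt\lambda$, ignoring logarithms. The hard-clip rate is a rescaled classical rate. Curved clips give new ones.

**Corollary 4.4.** *Let $S\ge3$, $A\ge2$ and $H\ge2$. Fix a bounded clip with $v-g(v)\asymp v^{1+\alpha}$ as $v\downarrow0$, where $\alpha>0$. Up to constants depending only on $g$ and a factor $\log^3(2K)$, the minimax regret $\mathcal R_g$ equals*

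$$\begin{cases}\min\{K,\ \sqrt{SAK}\},&\alpha\le1,\\[2pt] \min\big\{K,\ (SA)^{\frac1{\alpha+1}}K^{\frac\alpha{\alpha+1}},\ H^{\frac{\alpha-1}{2\alpha}}\sqrt{SAK}\big\},&\alpha>1.\end{cases}$$

*If $\alpha=1$ and $K\ge SAH^2$, then also $\mathcal R_g\ge c_g\sqrt{SAK\log H}$.*

The clips $1-e^{-v}$ and $\tanh v$ have $\alpha=1$ and $\alpha=2$, which gives the table in Section 1. The soft minimum $g_\alpha$ has exponent $\alpha$. Together with the hard clip, these realize every horizon exponent in $[0,1/2]$. The last claim of the corollary shows that the logarithmic factor in Theorem 4.1 cannot be replaced by a constant.

**Corollary 4.5.** *Fix $S\ge3$, $A\ge2$ and a bounded clip $g$. Then $\sup_{H\ge2}\mathcal R_g=o(K)$ if and only if $g(v)<v$ for every $v>0$.*

Thus a bounded clip that leaves small values unchanged, as the hard clip does, cannot give sublinear regret uniformly over horizons.

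## 5. Conclusions

We determined the minimax regret of clipped tabular RL for every clip and sample size, up to logarithmic factors. For a fixed bounded clip, the dependence on the horizon is set by how quickly the clip departs from the identity near zero.

Several limitations remain. First, changing $g$ changes the adversary, so a faster rate for a soft clip is not a faster rate for the TV objective. Second, our algorithm is model-based and uses known rewards. The lower bounds apply to Q-learning, but we do not show that Q-learning attains them. Third, the hard instances are time-inhomogeneous, and stationary kernels may admit smaller regret. Fourth, we do not determine the exact logarithmic factors.

# A. Proof of Results in Section 3

The derivative $g'$ is nonincreasing with values in $[0,1]$. Concavity and $g(0)=0$ give, for all $u,v\ge0$,

$$g(u)\le g(v)+g'(v)(u-v),\qquad g'(v)\,v\le g(v),\qquad g(u+v)\le g(u)+g(v).\tag{A.1}$$

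## A.1. Proof of Proposition 3.2

By definition $uv+f(u)\ge g(v)$, and by (A.1) equality holds at $u=g'(v)$. Apply this with $u=\mu(s)/\mu^0(s)$ and $v=V(s)$, and average over $\mu^0$. Mass outside the support of $\mu^0$ contributes a nonnegative amount. Hence every $\mu$ has objective at least $\mathbb E_{\mu^0}[g(V)]$.

The stated measure gives equality at each $s\ne s_f$. It puts mass at least $\mu^0(s_f)$ on $s_f$, so both the value and the penalty vanish there. ∎

## A.2. Proof of Lemma 3.3

(a) Since $g$ is nondecreasing and 1-Lipschitz, induction gives $0\le B_{j+2}-B_{j+1}\le B_{j+1}-B_j$. So $B_j$ is nondecreasing and concave in $j$, and $B_{H-h}\ge\frac{H-h}{H-1}B\ge B/2$ for $h\le H/2$. The bound $g(V_{h+1}^\pi)\le B_{H-h}$ holds at $h=H$. If it holds at $h$, then $g(V_h^\pi)\le g(1+B_{H-h})=B_{H-h+1}$.

(b) Let $\tilde V^\pi$ be the value after the change. By (a), $0\le V_t^\pi-\tilde V_t^\pi\le m_1$. By monotonicity and subadditivity, a difference in $[0,m_j]$ at one step gives a difference in $[0,g(m_j)]$ at the preceding step. Iterate $t-1$ times. ∎

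# B. Proof of Results in Section 4

## B.1. Proof of Theorem 4.1

**Truncation.** Since $m_t$ is nonincreasing, $BSAt\le m_tK\le BK$ for all $t\le T$. Therefore

$$BSAt\le\sqrt{Bm_t\,t\,SAK}\le\Phi\quad\text{for }t\in[T],\qquad\text{and}\qquad SAT\le K.\tag{B.1}$$

If $T<H-1$, the minimum in (4.1) at $t=T+1$ equals $m_{T+1}K$, so $m_{T+1}K\le\Phi$. By Lemma 3.3(b), setting the rewards after step $T+1$ to zero changes the regret by at most $\Phi$. From now on, all values refer to this truncated instance. Its regret is zero if $T=0$, so assume $T\ge1$.

**Notation.** Let $\mathcal X=[T]\times\mathcal S\times\mathcal A$, so that $|\mathcal X|\le K$. Write $U_h^\pi=g(V_h^\pi)$, $U_h^\star=g(V_h^\star)$ and $\bar V_h=\max_a\bar Q_h(\cdot,a)$. For $x=(h,s,a)$, let $P_x$ and $\sigma_x$ denote mean and standard deviation under $P_h(\cdot|s,a)$. Applied to a family $F=(F_h)$, they act on $F_{h+1}$.

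Let $n^k(x)$ be the sample size used in episode $k$, with $n^k(x)=0$ if $x$ is unvisited. Put $\bar n^k(x)=\max\{n^k(x),1\}$. Let $d^k(x)$ be the probability of visiting $x$ in episode $k$, given the past and $s_1^k$.

We may draw in advance, independently for each $x$, a list of $K$ i.i.d. successors, and reveal its $i$th entry at the $i$th visit. For $F:\mathcal S\to[0,B]$, let $\zeta_x^n(F)$ be the smallest $z\ge1$ for which the first $n$ entries satisfy

$$|\hat PF-P_xF|\le\sigma_x(F)\sqrt{2z/n}+Bz/n,\qquad|\hat\sigma(F)-\sigma_x(F)|\le2B\sqrt{z/n}.\tag{B.2}$$

For fixed $F$, Lemma C.1 gives $\Pr(\zeta_x^n(F)>z)\le4e^{-z}$ for all $z\ge0$. Integrating this tail gives $\mathbb E\exp(\zeta_x^n(F)/2)\le5$.

The caps in Algorithm 1 ensure $0\le\bar U_h\le B$ for $2\le h\le T+1$, whatever the samples are.

**Lemma B.1.** *With probability at least $1-\delta$, there are numbers $Z(x)\ge\iota$ such that:*

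*(a) $\zeta_x^n(U^\star)\le\iota$ for all $x\in\mathcal X$ and $n\in[K]$.*

*(b) $\zeta_x^{n^k(x)}\big((\bar U^k-U^\star)_+\big)\le Z(x)$ whenever $n^k(x)\ge1$, and $\sum_xZ(x)\le4SAT\iota^2$.*

*(c) $\sum_kd^k(x)/\bar n^k(x)\le4\iota$ for all $x\in\mathcal X$.*

*Proof.* Part (a) fails with probability at most $4K^2e^{-\iota}=\delta/3$.

For (b), let $J=\lfloor\log_2K\rfloor+1$, and note that $J+1\le\iota$. A *schedule* $\mathbf n$ assigns to each $x$ a nondecreasing sequence $(n^k(x))_{k\le K}$ in $\{0,1,2,4,\dots,2^{J-1}\}$. It is determined by the times at which each level is first reached or exceeded. So there are at most $(K+1)^{J|\mathcal X|}$ schedules.

Fix a schedule. Running the backward pass with its sample sizes defines functions $\bar U^{k,\mathbf n}_{h+1}$ that depend only on the lists at steps after $h$. Put

$$Z^{\mathbf n}(x)=\max_{k:\,n^k(x)\ge1}\zeta_x^{n^k(x)}\big((\bar U^{k,\mathbf n}-U^\star)_+\big),$$

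where an empty maximum is zero. The variables $Z^{\mathbf n}(x)$ at step $h$ depend only on the lists at steps $h,\dots,T$. Given the lists after step $h$, they are independent, and each satisfies $\mathbb E\exp(Z^{\mathbf n}(x)/2)\le5K$. Integrating out steps $1,\dots,T$ in this order gives

$$\mathbb E\exp\Big(\tfrac12\sum_xZ^{\mathbf n}(x)\Big)\le(5K)^{|\mathcal X|}.$$

By Markov's inequality and a union bound, with probability at least $1-\delta/3$ every schedule satisfies

$$\sum_xZ^{\mathbf n}(x)\le2|\mathcal X|\big(\log(5K)+J\log(K+1)\big)+2\log(3/\delta)\le|\mathcal X|(\iota^2+4\iota).$$

For the realized schedule, $\bar U^{k,\mathbf n}=\bar U^k$. Take $Z(x)=\max\{\iota,Z^{\mathbf n}(x)\}$ and use $\iota\ge2$.

For (c), let $Y_k=\mathbb 1\{x\text{ is visited in episode }k\}/\bar n^k(x)\in[0,1]$. Its conditional mean is $\mu_k=d^k(x)/\bar n^k(x)$. Each value of $n^k(x)$ contributes at most 1 to $\sum_kY_k$, so $\sum_kY_k\le J+1\le\iota$.

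The conditional mean of $e^{-Y_k}$ is at most $1-(1-e^{-1})\mu_k\le e^{-\mu_k/2}$. Hence $\mathbb E\exp(\sum_k(\mu_k/2-Y_k))\le1$, and $\sum_k\mu_k\le4\iota$ except with probability $e^{-\iota}$. The union bound over $x$ costs at most $\delta/12$. ∎

We work on this event. Fix an episode, write $\pi=\pi^k$, and drop the index $k$. Define

$$D^\star=\bar U-U^\star,\qquad D^\pi=\bar U-U^\pi,\qquad e(x)=\big(\bar Q_h(s,a)-r_h(s,a)-P_x\bar U\big)_+.$$

**Lemma B.2.** *We have $\bar Q_h\ge Q_h^\star$ for $h\le T+1$, so $D^\star$ and $D^\pi$ take values in $[0,B]$. With $\bar n=\bar n(x)$ and $Z=Z(x)$,*

$$e(x)\le3\sigma_x(U^\pi)\sqrt{\iota/\bar n}+\big(3\sigma_x(D^\pi)+6\sigma_x(D^\star)\big)\sqrt{Z/\bar n}+13BZ/\bar n.\tag{B.3}$$

*Proof.* We use backward induction, starting from $\bar Q_{T+1}=Q^\star_{T+1}$. Suppose $D^\star_{h+1}\ge0$. The cap $B_{H-h}$ is at least $P_xU^\star$ by Lemma 3.3(a). For $n=n(x)\ge1$, Lemma B.1(a) gives

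$$P_xU^\star\le\hat PU^\star+\hat\sigma(U^\star)\sqrt{2\iota/n}+(1+2\sqrt2)B\iota/n.$$

Also $\hat\sigma(U^\star)\le\hat\sigma(\bar U)+\hat\sigma(D^\star)$, and

$$\hat\sigma(D^\star)\sqrt{2\iota/n}\le\sqrt{2B\iota\,\hat PD^\star/n}\le\hat PD^\star+B\iota/(2n).$$

Thus $P_xU^\star\le\hat P\bar U+\hat\sigma(\bar U)\sqrt{2\iota/n}+5B\iota/n$, which closes the induction.

If $n=0$, then $e(x)\le B$ and (B.3) holds. Otherwise, write $\bar U=U^\star+D^\star$. Apply (B.2) to $U^\star$ with $z=\iota$ and to $D^\star$ with $z=Z$. This bounds both $(\hat P-P_x)\bar U$ and $\hat\sigma(\bar U)$, and yields

$$e(x)\le2\sqrt2\,\sigma_x(U^\star)\sqrt{\iota/n}+2\sqrt2\,\sigma_x(D^\star)\sqrt{Z/n}+(7+4\sqrt2)BZ/n.$$

Finally, use $\sigma_x(U^\star)\le\sigma_x(U^\pi)+\sigma_x(D^\pi)+\sigma_x(D^\star)$ and $\iota\le Z$. ∎

Next we follow errors through the clip. Below, $\mathbb E$ is over a trajectory of $\pi$ from the given initial state, and a function indexed by $h$ is evaluated at $s_h$. We write $P_h,\sigma_h,e_h$ for $P_x,\sigma_x,e(x)$ at $x=(h,s,\pi_h(s))$, and set $e_{T+1}=0$. Define

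$$\gamma_h(s)=g'(V_h^\pi(s)),\qquad w_1=1,\qquad w_h=\prod_{j=2}^h\gamma_j(s_j)\in[0,1].$$

**Lemma B.3.** *Let $F_2,\dots,F_{T+1}$ take values in $[0,B]$. Put $y_h=P_hF_{h+1}$ for $h\le T$, and $y_{T+1}=0$. Suppose $F_h\le\gamma_hy_h+c_h$ with $c_h\ge0$ for $2\le h\le T+1$. Then for $t\in[T]$,*

$$\sum_{h=t}^T\mathbb E\big[w_h\sigma_h^2(F)\big]\le2B\sum_{h=t+1}^{T+1}\mathbb E[w_{h-1}c_h].$$

*Proof.* First, $F_h^2\le\gamma_hy_h^2+2Bc_h$. This is clear when $F_h\le\gamma_hy_h$. Otherwise, $F_h^2-\gamma_h^2y_h^2\le2F_h(F_h-\gamma_hy_h)\le2Bc_h$. Therefore

$$\mathbb E[w_h\sigma_h^2(F)]=\mathbb E[w_hF_{h+1}^2]-\mathbb E[w_hy_h^2]\le\mathbb E[w_{h+1}y_{h+1}^2]-\mathbb E[w_hy_h^2]+2B\,\mathbb E[w_hc_{h+1}].$$

Sum over $h=t,\dots,T$. ∎

**Lemma B.4** (Tail variance law). *For every $t\in[T]$,*

$$\sum_{h=t}^T\mathbb E\big[w_h\sigma_h^2(U^\pi)\big]\le2Bm_t.$$

*Proof.* Take $F=U^\pi$ and $c_h=U_h^\pi-\gamma_hy_h$. Since $y_h\le V_h^\pi$, (A.1) gives $c_h\ge0$. Moreover,

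$$\mathbb E[w_{h-1}c_h]=\mathbb E[w_{h-1}y_{h-1}]-\mathbb E[w_hy_h].$$

So Lemma B.3 bounds the sum by $2B\,\mathbb E[w_ty_t]$.

Define $G_t=y_t$ and $G_h=P_h(\gamma_{h+1}G_{h+1})$ for $h<t$. Then $G_1(s_1)=\mathbb E[w_ty_t]$. We claim that

$$0\le G_h\le\min\{V_h^\pi,\ m_{t-h+1}\}.$$

This holds at $h=t$. If it holds at $h+1$, then $\gamma_{h+1}\le g'(G_{h+1})$, and so

$$\gamma_{h+1}G_{h+1}\le g'(G_{h+1})\,G_{h+1}\le g(G_{h+1})\le\min\{U_{h+1}^\pi,\ m_{t-h+1}\}.$$

Applying $P_h$ proves the claim at $h$. Hence $G_1\le m_t$. ∎

*Proof of Theorem 4.1.* We have $V^\pi\le V^\star\le\bar V$, so (A.1) gives

$$D_h^\pi\le\gamma_h(\bar V_h-V_h^\pi),\qquad D_h^\star\le g'(V_h^\star)(\bar V_h-V_h^\star)\le\gamma_h(\bar V_h-V_h^\star).$$

Since $\pi$ is greedy for $\bar Q$, for $h\le T$ we also have

$$\bar V_h-V_h^\pi\le e_h+P_hD^\pi_{h+1},\qquad\bar V_h-V_h^\star\le e_h+P_hD^\star_{h+1}.$$

Both $D^\pi_{T+1}$ and $D^\star_{T+1}$ vanish. Unrolling gives $(V_1^\star-V_1^\pi)(s_1)\le\sum_h\mathbb E[w_he_h]$.

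Restore the index $k$. For $x=(h,s,a)$, let $q^k(x)=\mathbb E[w_h\mathbb 1\{s_h=s,a_h=a\}]\le d^k(x)$. The truncated regret is at most

$$\mathcal E:=\sum_{k,x}q^k(x)e^k(x).$$

Lemma B.3 applies to both $D^\pi$ and $D^\star$ with $c_h=\gamma_he_h$. For either choice of $D$ it gives

$$\sum_{k,x}q^k(x)\sigma_x^2(D^k)\le2B\mathcal E.\tag{B.4}$$

By Lemma B.1 and (B.1),

$$\Gamma:=B\sum_{k,x}q^k(x)\frac{Z(x)}{\bar n^k(x)}\le16BSAT\iota^3\le16\Phi\iota^3.\tag{B.5}$$

To sum the first term of (B.3), split $[T]$ into blocks $[t,2t)\cap[T]$ with $t=1,2,4,\dots$. There are at most $\iota$ blocks. On each block, Cauchy–Schwarz, Lemma B.4, Lemma B.1(c) and (B.1) give

$$\sum_k\sum_{x\text{ in the block}}q^k(x)\sigma_x(U^{\pi^k})\sqrt{\iota/\bar n^k(x)}\le\sqrt{2Bm_tK}\,\sqrt{4SAt\,\iota^2}\le3\iota\Phi.$$

For the remaining terms of (B.3), use Cauchy–Schwarz with (B.4) and (B.5). We obtain

$$\mathcal E\le9\iota^2\Phi+9\sqrt{2\mathcal E\Gamma}+13\Gamma\le9\iota^2\Phi+\mathcal E/2+94\Gamma.$$

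Thus $\mathcal E\le C\Phi\iota^3$. Adding the truncation cost proves the high-probability bound.

For the expectation, note that $r_1\le\bar Q_1\le r_1+B$ always. So the first reward is within $B$ of the largest one available, and each episode has regret at most $2B$ in the original instance. With $\delta=1/(2K)$, the failure event contributes at most $B\le\Phi$. ∎

## B.2. Proof of Theorem 4.2

We first prove a lower bound for any admissible profile of waiting values.

**Lemma B.5.** *Let $S\ge3$, $A\ge2$, and let $\tau$ be an integer with $1\le\tau\le H/2$. Let $\eta_1,\dots,\eta_\tau>0$, and put $u_h=\sum_{j=h}^\tau\eta_j$. Suppose that*

$$u_1\le B/4\qquad\text{and}\qquad\sum_{h=2}^\tau\big(1-g'(u_h)\big)\le2/3.$$

*Then*

$$\mathcal R_g\ge\frac1{640}\sum_{h=1}^\tau\min\big\{\eta_hK,\ \sqrt{B\eta_hSAK}\big\}.$$

*Proof.* **Hard instances.** There are $N=S-2\ge S/3$ waiting states, an absorbing state $s_{\rm good}$, and a fail state. The reward is 1 at $s_{\rm good}$ and 0 elsewhere. The initial state is uniform over the waiting states. Set

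$$p_h=\frac{\eta_h}{2B}\le\frac18,\qquad\epsilon_h=\min\Big\{p_h,\ \frac14\sqrt{p_hNA/K}\Big\}.$$

The parameter $\theta$ assigns an action $\theta_{h,s}$ to each $h\le\tau$ and each waiting state $s$. Playing $a$ there leads to $s_{\rm good}$ with probability $p_h+\epsilon_h\mathbb 1\{a=\theta_{h,s}\}$, and otherwise to a uniformly random waiting state. After step $\tau$, waiting states lead to the fail state.

**The cost of a wrong action.** Under every policy, $g(V_{h+1}(s_{\rm good}))=B_{H-h}\in[B/2,B]$ for $h\le\tau$. Waiting states have value zero at step $\tau+1$. Since $(p_h+\epsilon_h)B\le\eta_h$ and $g(v)\le v$, backward induction gives $V_h^\pi(s)\le u_h$ at waiting states.

Let $W_h^\pi\le B/4$ be the average of $g(V_h^\pi)$ over the waiting states. Use the superscript $\theta$ for the policy that always plays $\theta_{h,s}$. At a waiting state and a step $h\le\tau$,

$$(V_h^\theta-V_h^\pi)(s)=\epsilon_h\big(1-\pi_h(\theta_{h,s}|s)\big)\big(B_{H-h}-W^\pi_{h+1}\big)+(1-p_h-\epsilon_h)\big(W_{h+1}^\theta-W_{h+1}^\pi\big).$$

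By induction these differences are nonnegative. Let $\mathrm{gap}_h$ be their average over $s$. Since $V_h^\pi\le V_h^\theta\le u_h$, (A.1) gives $W_h^\theta-W_h^\pi\ge g'(u_h)\,\mathrm{gap}_h$.

The hypotheses imply $\prod_{h=2}^\tau g'(u_h)\ge1/3$ and $\prod_{h=1}^\tau(1-2p_h)\ge3/4$. Also $B_{H-h}-W_{h+1}^\pi\ge B/4$. Unrolling therefore yields

$$\mathrm{gap}_1\ge\frac B{16N}\sum_{h=1}^\tau\sum_s\epsilon_h\big(1-\pi_h(\theta_{h,s}|s)\big).\tag{B.6}$$

**The information available.** Fix an algorithm, a pair $(h,s)$, and all other coordinates of $\theta$. Let $\mathbb P_a$ be the law of the interaction when $\theta_{h,s}=a$. Let $\mathbb P_0$ be the law when no action at $(h,s)$ receives the increment $\epsilon_h$.

Put $X_a=\frac1K\sum_k\pi_h^k(a|s)\in[0,1]$, so that $\sum_aX_a=1$. Let $M_a$ count the visits to $(h,s,a)$. Each episode reaches $(h,s)$ with probability at most $1/N$, so $\sum_a\mathbb E_0M_a\le K/N$. The chain rule for relative entropy gives

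$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\mathbb E_0[M_a]\,\frac{\epsilon_h^2}{(p_h+\epsilon_h)(1-p_h-\epsilon_h)}\le\frac{2\epsilon_h^2}{p_h}\,\mathbb E_0[M_a].$$

By the inequalities of Pinsker and Jensen,

$$\frac1A\sum_a\mathbb E_aX_a\le\frac1A+\sqrt{\frac{\epsilon_h^2K}{p_hNA}}\le\frac34.$$

Now draw $\theta$ uniformly and sum (B.6) over the episodes. The average regret is at least

$$\frac{BK}{64}\sum_h\epsilon_h\ge\frac1{64}\sum_h\min\Big\{\frac{\eta_hK}2,\ \frac{\sqrt{B\eta_hSAK}}{4\sqrt6}\Big\}.$$

Since $4\sqrt6<10$, the claim follows. ∎

The next lemma finds a range of values on which $g$ is close to the identity.

**Lemma B.6.** *If $tm_t\ge jm_j$ for all $j\le t$, then $1-g'(v)\le4/(3t)$ for $0\le v\le m_t/4$.*

*Proof.* This is trivial for $t=1$. For $t\ge2$, put $u=m_{t-1}$. Then $g(u)=m_t\ge(1-1/t)u$ and $v\le u/4$. By (A.1) and $g(v)\le v$,

$$g'(v)\ge\frac{g(u)-g(v)}{u-v}\ge1-\frac u{t(u-v)}\ge1-\frac4{3t}.\qquad∎$$

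*Proof of Theorem 4.2.* Let $t_0$ attain the maximum in (4.1), and let $t$ maximize $jm_j$ over $j\in[t_0]$. Then $m_t\ge m_{t_0}$ and $tm_t\ge t_0m_{t_0}$, so $t$ also attains the maximum.

Take $\tau=\lceil t/2\rceil\le H/2$ and $\eta_h=m_t/(4\tau)$. Then $u_1=m_t/4\le B/4$. By Lemma B.6,

$$\sum_{h=2}^\tau\big(1-g'(u_h)\big)\le\frac{4(\tau-1)}{3t}\le\frac23.$$

Lemma B.5 now gives

$$\mathcal R_g\ge\frac1{640}\min\Big\{\frac{m_tK}4,\ \sqrt{\frac{Bm_t\,t\,SAK}8}\Big\}\ge\frac\Phi{2560}.\qquad∎$$

## B.3. Proof of Theorem 4.3

Let $\phi(v)=1/(1-g'(v)+1/H)$. This function is nonincreasing and at most $H$, and $BH_g=\int_0^B\phi$.

**Upper bound.** Let $t$ maximize $jm_j$ over $[H-1]$. Lemma B.6 gives $\phi\ge3t/7$ on $[0,m_t/4]$, so $tm_t\le10BH_g$. Hence $\Phi\le B\sqrt{10H_gSAK}$, and Theorem 4.1 applies.

**Lower bound.** For $j\ge0$, put

$$v_j=2^{-j}B/4,\qquad\phi_j=\phi(v_j),\qquad a_j=v_j\phi_j,\qquad\Sigma=\sum_{j\ge0}a_j<\infty.$$

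Monotonicity gives $\int_{v_j}^{2v_j}\phi\le a_j$, and so $BH_g\le2\int_0^{B/2}\phi\le2\Sigma$. If $\Sigma<25B$, then $H_g\le50$. In that case the claim follows from Theorem 4.2, because $\Phi\ge B\sqrt{SAK}$. Assume from now on that $\Sigma\ge25B$.

Let $n_j=\lfloor a_j\phi_j/(2\Sigma)\rfloor$, and call $j$ *active* if $n_j\ge1$. Only finitely many indices are active. An inactive index has $a_j^2<2\Sigma v_j$. Hence

$$\sum_{j\text{ inactive}}a_j\le\sqrt{2\Sigma}\sum_{j\ge0}\sqrt{v_j}\le\tfrac52\sqrt{B\Sigma}\le\Sigma/2.\tag{B.7}$$

List the active indices in increasing order. For each one, append to the sequence $(\eta_h)$ a block of $n_j$ terms equal to $v_j/(2n_j)$. Within block $j$ we have $u_h\le\sum_{i\ge j}v_i/2=v_j\le B/4$. Consequently,

$$\sum_{h=1}^\tau\Big(1-g'(u_h)+\frac1H\Big)\le\sum_j\frac{n_j}{\phi_j}\le\frac12.$$

This gives both $\tau\le H/2$ and the derivative condition of Lemma B.5.

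Each term in block $j$ is at least $\Sigma/\phi_j^2\ge B/H^2$. Since $K\ge SAH^2$, every minimum in Lemma B.5 is attained by the square root. For active $j$ we have $n_j\ge a_j\phi_j/(4\Sigma)$. By (B.7),

$$\sum_h\sqrt{\eta_h}=\sum_{j\text{ active}}\sqrt{n_jv_j/2}\ge\sum_{j\text{ active}}\frac{a_j}{\sqrt{8\Sigma}}\ge\sqrt{\Sigma/32}\ge\frac{\sqrt{BH_g}}8.$$

Thus $\mathcal R_g\ge B\sqrt{H_gSAK}/5120$. ∎

## B.4. Proof of Corollaries 4.4 and 4.5

Let $L=\sup g$, so that $0<g(1)\le B\le L$. In this subsection, constants may depend on $g$.

*Proof of Corollary 4.4.* The function $\ell(v)=v-g(v)$ is convex, nondecreasing and positive for $v>0$. So $\ell(v)\asymp v^{1+\alpha}$ on all of $(0,2L]$. On $(0,L]$ we also have $g(v)/v\ge g(L)/L>0$. Hence, on $(0,L]$,

$$g(v)^{-\alpha}-v^{-\alpha}=v^{-\alpha}\big[(1-\ell(v)/v)^{-\alpha}-1\big]\asymp v^{-\alpha}\,\ell(v)/v\asymp1.$$

Summing along the iterates gives $m_t^{-\alpha}\asymp t$. Therefore

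$$\Phi\asymp\max_{t\in[H-1]}\min\Big\{Kt^{-1/\alpha},\ t^{\frac{\alpha-1}{2\alpha}}\sqrt{SAK}\Big\}.$$

If $\alpha\le1$, both terms are nonincreasing in $t$, so $t=1$ is optimal. If $\alpha>1$, the first term decreases and the second increases. They meet at $t_c=(K/(SA))^{\alpha/(\alpha+1)}$. The cases $t_c<1$, $1\le t_c\le H-1$ and $t_c>H-1$ give the three stated terms in order. In each case that term is the smallest of the three, up to a constant. Theorems 4.1 and 4.2 now give the rates.

If $\alpha=1$, convexity gives $1-g'(v)\le\ell(2v)/v\le C_gv$ on $(0,L]$. Hence

$$BH_g\ge\int_0^{g(1)}\frac{dv}{C_gv+1/H}\ge c_g\log H,$$

and Theorem 4.3 gives the last claim. ∎

*Proof of Corollary 4.5.* Suppose $g(v_0)=v_0$ for some $v_0>0$. Then $g$ is the identity on $[0,v_0]$, so $m_t\ge\min\{v_0,g(1)\}$ for all $t$. Taking $H=K+1$ and $t=K$ gives $\Phi\ge\min\{v_0,g(1)\}K$. Theorem 4.2 then gives linear regret.

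Conversely, suppose $g(v)<v$ for all $v>0$. The sequence $L_1=L$, $L_{t+1}=g(L_t)$ decreases to zero, the only fixed point of $g$. It dominates $m_t$ for every $H$. Fix $H_0\ge2$, and run Algorithm 1 with $\delta=1/(2K)$ as if the horizon were $\min\{H,H_0\}$. By Theorem 4.1 and Lemma 3.3(b),

$$\sup_{H\ge2}\mathcal R_g\le L_{H_0}K+CL\sqrt{H_0SAK}\log^3(2K).$$

Divide by $K$, let $K\to\infty$, and then let $H_0\to\infty$. ∎

# C. Auxiliary Lemmas

**Lemma C.1.** *Consider $n\ge1$ i.i.d. variables in $[0,B]$ with mean $\mu$ and standard deviation $\sigma$. Let $\hat\mu$ and $\hat\sigma$ be the mean and standard deviation of their empirical distribution. For $z\ge1$, with probability at least $1-4e^{-z}$,*

$$|\hat\mu-\mu|\le\sigma\sqrt{2z/n}+Bz/n\qquad\text{and}\qquad|\hat\sigma-\sigma|\le2B\sqrt{z/n}.$$

*Proof.* By Bernstein's inequality, the first bound fails with probability at most $2e^{-z}$. The second is trivial for $n=1$. For $n\ge2$, Theorem 10 of Maurer & Pontil (2009) states that

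$$\Big|\sqrt{\tfrac n{n-1}}\,\hat\sigma-\sigma\Big|\le B\sqrt{\tfrac{2z}{n-1}}$$

except with probability $2e^{-z}$. Multiply by $\sqrt{(n-1)/n}$ and use $\sigma\big(1-\sqrt{1-1/n}\big)\le B/(2n)$. This gives $|\hat\sigma-\sigma|\le(\sqrt2+\tfrac12)B\sqrt{z/n}$. ∎
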